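# On the Linear Relaxation of the p-Median Problem: A Short Proof for Oriented Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona characterized the oriented graphs for which the standard linear relaxation of the $p$-median problem is integral for every $p$. We give a short proof of their theorem. It reduces the question to one about fractional matchings of prescribed size, which is settled by counting. No earlier integrality theorem is used.

*Key words and phrases.* $p$-median problem, integral polytope, fractional matching.

## 1. Introduction

The purpose of this note is to give an elementary proof of the main theorem of Baïou and Barahona [2]. That theorem concerns *oriented graphs*, that is, finite directed graphs with no loops and with at most one arc between any two nodes. General directed graphs are studied in [3], and an overview appears in [6].

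In the *$p$-median problem* on $G=(V,A)$, one opens $p$ nodes and sends every other node along an arc to an open node, at minimum total arc cost. Applications can be found in [10, 13], and facets of the associated polytope in [1, 11]. The usual relaxation is the polytope $P_p(G)$ defined by

$$
\begin{aligned}
&(1) & \sum_{v\in V}y(v)&=p,\\
&(2) & y(u)+\sum_{v:(u,v)\in A}x(u,v)&=1 && \forall u\in V,\\
&(3) & x(u,v)&\le y(v) && \forall (u,v)\in A,\\
&(4) & 0\le y(v)&\le 1 && \forall v\in V,\\
&(5) & x(u,v)&\ge 0 && \forall (u,v)\in A.
\end{aligned}
$$

A polytope is *integral* if it has no fractional extreme point. In particular, the empty polytope is integral.

We use the terminology of [2]. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$, and $x(B)$ stands for $\sum_{a\in B}x(a)$. A node is *pendent* if no arc leaves it. A *$Y$-node* is a non-pendent node with at least two entering arcs.

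A *cycle* $C$ of $G$ is a simple cycle of the underlying undirected graph, with node set $V(C)$ and arc set $A(C)$. Its nodes fall into three classes:

- $\hat C$, those that are the head of two arcs of $C$;
- $\dot C$, those that are the tail of two arcs of $C$;
- $\tilde C$, the remaining ones.

Counting heads and tails gives $|\hat C|=|\dot C|$. The cycle is *odd* if $|\tilde C|+|\hat C|$ is odd. It is a *$Y$-cycle* if every node of $\hat C$ has an arc to a node outside $V(C)$.

Three graphs with four arcs each play a special role. In each list, different symbols denote different nodes.

$$
\begin{aligned}
H_1&:\quad (u_1,t),\ (u_2,t),\ (t,w),\ (w,s);\\
H_2&:\quad (u_1,t),\ (u_2,t),\ (t,w),\ (u_3,t);\\
H_3&:\quad (u_1,t),\ (u_2,t),\ (t,w),\ (w,u_1).
\end{aligned}
$$

**Theorem 1** (Baïou and Barahona [2]). *For an oriented graph $G$, the polytope $P_p(G)$ is integral for every integer $p$ if and only if*

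- *(i) none of $H_1,H_2,H_3$ is a subgraph of $G$ (induced or not), and*
- *(ii) every odd $Y$-cycle of $G$ contains an end of every arc of $G$.*

The proof in [2] has two parts. Graphs with no odd $Y$-cycle are handled by induction on the number of $Y$-nodes, using integrality theorems from [4] and [5]. The other graphs require a long case analysis.

We replace both parts by two observations. First, under (i), $P_p(G)$ is a fractional matching polytope cut by one cardinality equation. Second, that equation becomes an ordinary degree equation once a vertex is added to collect the slacks. A fractional extreme point then yields two disjoint odd cycles, and this contradicts (ii).

The ingredients have precedents. Eliminating $y$ to obtain a packing system is well known; see [1, 8]. The use of matchings is due to Stauffer [12], who applied matching theory to graphs with no $Y$-node. Baïou, Barahona and Correa [7] give a polyhedral description and a combinatorial algorithm for a wider class. As we recall it, their algorithm also goes through matchings. We have not compared the constructions in detail, and we claim no priority for the reduction in Section 2. The count in Section 4 is the classical argument for the half-integrality of fractional matchings, a result that goes back to Balinski [9], and adding a slack vertex is a standard device. Our contribution is to combine these ideas into a direct proof of Theorem 1. None of the cited results is needed in that proof.

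Section 2 carries out the reduction. Necessity is proved in Section 3 and sufficiency in Section 4. Section 5 derives a recognition procedure. The separate bipartite model of [2] is not treated here.

## 2. Preliminaries

### 2.1. Eliminating the node variables

Put $k=|V|-p$ and substitute $y(v)=1-x(\delta^+(v))$ in (1)–(5). This gives the polytope $R_k(G)\subseteq\mathbb R^A$ defined by

$$
\begin{aligned}
&(6) & x(A)&=k,\\
&(7) & x(\delta^+(v))&\le 1 && \forall v\in V \text{ with } \delta^-(v)=\emptyset,\\
&(8) & x(a)+x(\delta^+(v))&\le 1 && \forall v\in V,\ a\in\delta^-(v),\\
&(9) & x(a)&\ge0 && \forall a\in A.
\end{aligned}
$$

The omitted bounds from (4) follow from (7)–(9). The map $(x,y)\mapsto x$ is an affine bijection from $P_p(G)$ to $R_k(G)$, and it preserves integrality in both directions. So we may work with $R_k(G)$.

### 2.2. The split graph

For the rest of this section, $G$ is an oriented graph satisfying (i).

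**Lemma 2.** *Each $Y$-node $t$ has exactly two entering arcs, and all arcs leaving $t$ end at pendent nodes.*

*Proof.* Take arcs $(u_1,t)$, $(u_2,t)$ with $u_1\ne u_2$, and any arc $(t,w)$. Since $G$ is oriented, $(w,t)\notin A$. Hence a third arc entering $t$ would give $H_2$. An arc $(w,s)$ would give $H_3$ if $s\in\{u_1,u_2\}$, and $H_1$ otherwise. ∎

We now build an undirected graph $S=(W,E)$, the *split graph* of $G$. It has a vertex for each inequality in (7) and (8), and an edge for each arc.

- A node $v$ has one *copy* $v_a$ for each arc $a$ entering it, and a single copy if no arc enters it. The set of all copies is $W$. Thus a $Y$-node has two copies, and any other non-pendent node has one.
- Each arc $a=(u,v)$ gives an edge $e_a$. If $u$ is a $Y$-node, then $e_a$ joins the two copies of $u$. Otherwise $e_a$ joins the unique copy of $u$ to $v_a$.

The graph $S$ has no loops, but it may have parallel edges. We identify $\mathbb R^E$ with $\mathbb R^A$. In an undirected graph, a cycle is *odd* if it has an odd number of edges, and two parallel edges form an even cycle. Write $\delta(w)$ for the set of edges at a vertex $w$, and let

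$$
Q_k(S)=\{x\in\mathbb R^E : x\ge0,\quad x(E)=k,\quad x(\delta(w))\le1\ \ \forall w\in W\}.
$$

**Lemma 3.** *$R_k(G)=Q_k(S)$ for every $k$.*

*Proof.* The edges of the arcs leaving $v$ are incident with every copy of $v$. The only other edge that can meet a copy $v_a$ is $e_a$, and it does so unless the tail of $a$ is a $Y$-node. So the degree inequalities of $S$ coincide with (7) and (8), except at copies $v_a$ where $a=(t,v)$ and $t$ is a $Y$-node.

In that case $v$ is pendent by Lemma 2. Then $v_a$ is isolated and (8) reads $x(a)\le1$. This bound already holds on $Q_k(S)$, by the degree inequality at an end of $e_a$. ∎

**Lemma 4.** *$G$ violates (ii) if and only if $S$ has an odd cycle and an edge with no end on that cycle.*

*Proof.* We first relate the $Y$-cycles of $G$ to the cycles of $S$ with at least three edges.

Let $C$ be a $Y$-cycle. None of its nodes is pendent, so every node of $\hat C$ is a $Y$-node. By Lemma 2 no arc of $C$ leaves a $Y$-node, so the $Y$-nodes on $C$ are exactly the nodes of $\hat C$. Take the edges $e_a$ for $a\in A(C)$, and for each $t\in\hat C$ add one edge joining the two copies of $t$. The result is a cycle $D$ of $S$ whose vertices are all the copies of the nodes of $C$.

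Conversely, let $D$ be a cycle of $S$ with at least three edges. Copies of pendent nodes have degree at most one, so none lies on $D$. Let $t$ be a $Y$-node with entering arcs $a$ and $b$. Apart from the edges joining $t_a$ and $t_b$, the only edge at $t_a$ is $e_a$, and the only edge at $t_b$ is $e_b$. So if $D$ contains either copy of $t$, it passes through $e_a$, an edge $t_at_b$, and $e_b$ in succession.

Contracting all these middle edges turns $D$ into a cycle $C$ of $G$ with no pendent node. Each node of $\hat C$ is therefore a $Y$-node. By Lemma 2 it has an arc to a pendent node, which lies outside $C$. Hence $C$ is a $Y$-cycle, and $D$ arises from $C$ by the construction above.

For any such pair $C,D$, the number of edges of $D$ is

$$
|V(C)|+|\hat C|=|\tilde C|+3|\hat C|,
$$

so $D$ is odd exactly when $C$ is odd. Finally, consider an arc $a=(u,v)$. Either $e_a$ joins a copy of $u$ to a copy of $v$, or it joins two copies of $u$ while $v$ is pendent and hence not on $C$. In both cases, $e_a$ has an end on $D$ exactly when $a$ has an end on $C$. ∎

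## 3. Necessity proof of Theorem 1

We use the same fractional points as [2]. Each is shown to be the only solution of its tight constraints, and hence an extreme point.

**Suppose that (i) fails.** Let $B$ be the arc set of a subgraph $H_1$, $H_2$ or $H_3$, and let $b=(t,w)$. Set $x=\frac12$ on $B$ and $x=0$ elsewhere. The four arcs of $B$ have different tails, so $x\in R_2(G)$.

Each of the three arcs $a\in B\setminus\{b\}$ enters $t$ or leaves $w$. It therefore gives a tight inequality (8), which for vectors supported on $B$ reads $x(a)+x(b)=1$. Together with $x(B)=2$, these three equations force $3-2x(b)=2$. So they have the unique solution $x=\frac12$ on $B$, and $R_2(G)$ is not integral.

**Suppose that (i) holds and (ii) fails.** By Lemma 4, $S$ has a cycle $D$ with $2m+1$ edges and an edge $e$ with no end on $D$. Set $x=\frac12$ on $e$ and on the edges of $D$, and $x=0$ elsewhere. Then $x\in Q_{m+1}(S)$.

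The degree inequalities at the vertices of $D$ are tight. Since $D$ is odd, for vectors with this support they force the value $\frac12$ on every edge of $D$. The equation $x(E)=m+1$ then forces $x(e)=\frac12$. By Lemma 3, $R_{m+1}(G)$ is not integral. ∎

## 4. Sufficiency proof of Theorem 1

The following lemma applies to any finite loopless undirected graph, with parallel edges allowed.

**Lemma 5.** *Let $S=(W,E)$ be such a graph and let $k$ be an integer. If $Q_k(S)$ has a fractional extreme point, then $S$ has an odd cycle and an edge with no end on that cycle.*

*Proof.* Form $S'=(W\cup\{r\},E')$ by joining a new vertex $r$ to every $w\in W$. Extend each $x\in Q_k(S)$ to $E'$ by giving the edge $rw$ the slack of the degree inequality at $w$. These slacks add up to $|W|-2x(E)$. Hence the extension is an affine bijection from $Q_k(S)$ onto the polytope $Q'\subseteq\mathbb R^{E'}$ defined by

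$$
(10)\qquad x\ge0,\qquad x(\delta(w))=1\quad\forall w\in W,\qquad x(\delta(r))=|W|-2k,
$$

where $\delta$ now refers to $S'$.

Let $x$ be a fractional extreme point of $Q'$. Let $F\ne\emptyset$ be the set of edges on which $x$ is not an integer, and let $U$ be the set of their ends.

*The edges of $F$ form vertex-disjoint odd cycles.* No nonzero vector $d$ supported on $F$ satisfies $d(\delta(u))=0$ for all $u\in U$, since otherwise $x\pm\epsilon d\in Q'$ for small $\epsilon>0$. Comparing the numbers of unknowns and equations gives $|F|\le|U|$. On the other hand, the right-hand sides in (10) are integers, so every vertex of $U$ meets at least two edges of $F$. Thus every vertex of $U$ meets exactly two, and $F$ is a union of vertex-disjoint cycles. None of them is even, because alternating $+1$ and $-1$ around an even cycle would give such a vector $d$.

*There are at least two of these cycles.* Adding the equations in (10) gives $x(E')=|W|-k$, so $x(F)$ is an integer. Suppose that $F$ is a single cycle, with edges $f_0,f_1,\dots,f_{2m}$ in this order. The values of two consecutive edges have an integer sum, by the equation at their common vertex. Then

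$$
x(f_0)=x(F)-\sum_{i=1}^{m}\bigl(x(f_{2i-1})+x(f_{2i})\bigr)
$$

is an integer, contrary to $f_0\in F$.

Take two of the cycles. One of them, say $D$, avoids $r$ and so is an odd cycle of $S$. The other has at least three edges, and at most two of them meet $r$. It therefore contains an edge of $S$, and this edge has no end on $D$. ∎

Now let $G$ satisfy (i) and (ii), let $p$ be an integer, and put $k=|V|-p$. By Lemmas 4 and 5, $Q_k(S)$ is integral for the split graph $S$ of $G$. By Lemma 3 this polytope is $R_k(G)$, so $P_p(G)$ is integral. Theorem 1 is proved. ∎

## 5. Recognition of this class of graphs

Polynomial-time recognition is discussed in [2], where it relies on an odd cycle algorithm from [4]. With the split graph, bipartiteness tests are enough.

In each of $H_1,H_2,H_3$, the node $t$ violates the conclusion of Lemma 2. So that conclusion is equivalent to (i), and it can be checked in linear time. If it holds, construct $S$, which has $|A|$ edges and at most $|V|+|A|$ vertices. By Lemma 4, condition (ii) holds exactly when, for every edge $e$ of $S$, deleting both ends of $e$ leaves a bipartite graph. The whole test takes $O((|V|+|A|)^2)$ time.
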